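\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}{\operatorname{col}}

\title{A short proof of edge-wise funnel output synchronization\\ for heterogeneous agents with relative degree one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When heterogeneous agents of relative degree one are linked by symmetric edge-wise funnel couplings over a connected undirected graph, output differences that start inside their funnels stay there, provided that the perturbed blended dynamics has no finite escape time.
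This theorem is due to Lee, Berger, Trenn, and Shim.
However, its proof needs flows on acyclic subgraphs, nested time sequences, and an induction on the number of edges that approach a funnel boundary.
We replace all of these by a single derivative estimate, for the distance of the output vector from a fixed point just outside the admissible set.
As in the original theorem, the coupling functions may differ between edges and need not be monotone.
The hypothesis on escape times is taken in the form in which the original proof uses it, namely for inputs on half-open intervals, and an example shows that the theorem fails if only inputs that are continuous up to the endpoint are admitted.
\end{abstract}

\section{Introduction}

It was shown by Lee, Berger, Trenn, and Shim \cite{LBTS} that heterogeneous agents of relative degree one can be synchronized with prescribed accuracy by placing a funnel controller \cite{IRS} on each edge of an undirected graph.
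Because the couplings are symmetric, they cancel in the average of the outputs, and the collective motion is described by the \emph{blended dynamics} of \cite{LS}.
Both statements rest on the main theorem \cite[Thm.~1]{LBTS}: if the perturbed blended dynamics has no finite escape time, then a solution that starts inside all funnels remains inside them forever.

However, an agent can be pulled in opposite directions by several neighbors, each with unbounded force, so the derivative of a single output difference has no definite sign near its funnel boundary.
To deal with this, the proof in \cite{LBTS} shows that the edges which approach their boundaries along a time sequence form an acyclic graph, and constructs a positive flow on that graph.
It then differentiates the flow-weighted sum of the output differences along a second time sequence, extracts a subsequence along which one more edge approaches its boundary, and iterates.

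This paper presents a direct proof.
Suppose that the stacked output $y(t)$ accumulates, in finite time, at a boundary point $a$ of the admissible set.
At the exterior point $(1+2\eps)a$, every edge that is at its limit at $a$ is stretched beyond its funnel.
Hence, near $a$, all of these edges push $y$ away from that point, and they do so too strongly for $y$ to accumulate at $a$.
This argument has the following features:
\begin{itemize}
\item It differentiates one quadratic function and treats all edges and all output components at once.
\item It needs no induction, no edge weights, and no graph theoretical lemma.
\item It uses only the continuity of the coupling functions and their divergence at the boundary, with no monotonicity or growth rate.
\item The only result it quotes is the existence and continuation theorem for ordinary differential equations.
\end{itemize}

The paper is organized in the following way.
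Section~\ref{sec:law} gives the setting and the theorem, and makes precise two points in the wording of \cite{LBTS}, which concern admissible inputs and uniqueness.
Section~\ref{sec:emergent} recovers the emergent behavior when the perturbed blended dynamics is input-to-state stable.
Section~\ref{sec:example} contains the example on admissible inputs, and Section~\ref{sec:con} concludes.
The derivative estimate is in Appendix~\ref{app:lemma}, and Appendix~\ref{app:proof} deduces the theorem from it.

The closest earlier work is \cite{LBTS}, which follows the preliminary studies \cite{Trenn,ECC} and adapts a technique developed for node-wise coupling in \cite{LTS}.
From \cite{LBTS} we take the setting, the statements, and the use of the blended dynamics to bound the states.
Related edge-wise designs have been analyzed for homogeneous agents \cite{MKD}, or for trees and minimally and infinitesimally rigid graphs \cite{SCDB}; these settings do not cover the theorem considered here.
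Measuring the distance from an exterior point is borrowed from the exterior sphere barriers of potential theory \cite[Ch.~2]{GT}, and arguing from the last time at which a threshold is attained is standard in funnel control.
We are not aware of an earlier use of an exterior point for funnel coupling.

\section{Edge-wise funnel coupling law}\label{sec:law}

Following \cite{LBTS}, we consider the agents
\begin{equation}\label{eq:agents}
\begin{aligned}
\dot y_i &= F_i(t,y_i,z_i)+\Gamma_i(t,w_i)\,u_i,\\
\dot z_i &= Z_i(t,z_i,y_i),\qquad w_i=W_i(y_i,z_i),\qquad i\in\cN:=\{1,\dots,N\},
\end{aligned}
\end{equation}
for $t\ge t_0$, with output $y_i\in\R^m$, input $u_i\in\R^m$, internal state $z_i\in\R^{n_i}$, and locally measured signal $w_i\in\R^{m_i}$.

\begin{assum}[Open loop dynamics]\label{as:open}
The maps $F_i$, $Z_i$, $\Gamma_i$ are measurable in $t$.
In their other arguments they are locally Lipschitz and bounded on compact sets, uniformly in $t$.
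Each $W_i$ is locally Lipschitz.
\end{assum}

\begin{assum}[Gain matrix]\label{as:gain}
Each $\Gamma_i(t,w_i)\in\R^{m\times m}$ is known to agent $i$ and has an inverse that is bounded uniformly in $(t,w_i)$.
\end{assum}

Let $\cN_i$ be the set of neighbors of agent $i$.
For $p\in\cM:=\{1,\dots,m\}$, let $\nu_{ij}^p:=y_j^p-y_i^p$ be the $p$-th component of the output difference.
The \emph{edge-wise funnel coupling} law is
\begin{equation}\label{eq:law}
u_i=\Gamma_i(t,w_i)^{-1}\sum_{j\in\cN_i}u_{ij},\qquad
u_{ij}=\col\left(\mu_{ij}^1\Big(\frac{\nu_{ij}^1}{\psi_{ij}^1(t)}\Big),\dots,\mu_{ij}^m\Big(\frac{\nu_{ij}^m}{\psi_{ij}^m(t)}\Big)\right).
\end{equation}

\begin{assum}[Communication graph]\label{as:graph}
The graph $\cG=(\cN,\cE)$ with $\cE:=\{(j,i)\mid j\in\cN_i\}$ is connected and undirected, i.e., $(j,i)\in\cE$ implies $(i,j)\in\cE$.
\end{assum}

\begin{assum}[Design functions]\label{as:design}
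For all $(j,i)\in\cE$ and $p\in\cM$:
\begin{itemize}
\item $\psi_{ij}^p=\psi_{ji}^p:[t_0,\infty)\to\R_{>0}$ is a bounded $C^1$ function with bounded derivative;
\item $\mu_{ij}^p:(-1,1)\to\R$ is continuous, $\mu_{ij}^p(r)\to\pm\infty$ as $r\to\pm1$, and $\mu_{ij}^p(-r)=-\mu_{ji}^p(r)$.
\end{itemize}
\end{assum}

A \emph{solution} on $[t_0,\omega)$ is a locally absolutely continuous function that satisfies
\begin{equation}\label{eq:funnel}
\forall\,(j,i)\in\cE\ \ \forall\,p\in\cM:\quad |\nu_{ij}^p(t)|<\psi_{ij}^p(t)
\end{equation}
for all $t\in[t_0,\omega)$, so that \eqref{eq:law} is defined, and satisfies \eqref{eq:agents}, \eqref{eq:law} almost everywhere.
The \emph{funnel objective} is that the solution exists, and so obeys \eqref{eq:funnel}, for all $t\ge t_0$.

Along a solution, put $s:=\frac1N\sum_i y_i$ and $e_i:=y_i-s$.
Assumption~\ref{as:design} gives $u_{ij}=-u_{ji}$, and therefore $\xi:=\col(s,z_1,\dots,z_N)$ satisfies
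\begin{equation}\label{eq:blend}
\dot s=\frac1N\sum_{i=1}^N F_i(t,s+e_i,z_i),\qquad
\dot z_i=Z_i(t,z_i,s+e_i),\quad i\in\cN .
\end{equation}
With the $e_i$ regarded as free inputs, \eqref{eq:blend} is the \emph{perturbed blended dynamics}.
Let $d_\cG$ be the diameter of $\cG$, and let $\Psi(t)$ be the largest of the numbers $\psi_{ij}^p(t)$.
Summing \eqref{eq:funnel} along shortest paths gives $\|y_i-y_j\|_\infty\le d_\cG\Psi$ for all $i,j$, and averaging over $j$ gives
\begin{equation}\label{eq:error}
\forall\, i\in\cN:\quad \|e_i(t)\|_\infty\le d_\cG\Psi(t).
\end{equation}

\begin{assum}[No finite escape time]\label{as:escape}
For every finite $\omega>t_0$ and all locally absolutely continuous inputs $e_i:[t_0,\omega)\to\R^m$ satisfying \eqref{eq:error}, every solution of \eqref{eq:blend} on $[t_0,\omega)$ is bounded.
\end{assum}

This holds whenever \eqref{eq:blend} has global solutions for all measurable inputs satisfying \eqref{eq:error}, as one sees by extending the $e_i$ by zero.
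In particular, it holds for globally Lipschitz $F_i$ and $Z_i$.

\begin{thm}[Evolution inside funnel]\label{thm:main}
Let Assumptions~\ref{as:open}--\ref{as:design} hold, and let the initial values satisfy \eqref{eq:funnel} at $t=t_0$.
Then \eqref{eq:agents}, \eqref{eq:law} has a maximal solution, and every maximal solution, defined on $[t_0,\omega)$, has the following properties.
\begin{itemize}
\item[(a)] If $\omega<\infty$, then $\xi$ is unbounded on $[t_0,\omega)$.
\item[(b)] If Assumption~\ref{as:escape} holds, then $\omega=\infty$ and the funnel objective is achieved.
\end{itemize}
If the $\mu_{ij}^p$ are locally Lipschitz, then the maximal solution is unique.
\end{thm}

The proof is given in Appendices~\ref{app:lemma} and~\ref{app:proof}.
Part (b) is \cite[Thm.~1]{LBTS}, with the following two points of its wording made precise.

\begin{rem}[Admissible inputs]\label{rem:inputs}
In \cite{LBTS}, Assumption~\ref{as:escape} is worded as global solvability of \eqref{eq:blend} for absolutely continuous inputs on $[t_0,\infty)$.
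It is then applied, in \cite[Lem.~1]{LBTS}, to the closed-loop errors $e_i$, which at that stage are known only on $[t_0,\omega)$ and need not have a limit at $\omega$.
We have stated the assumption in the form that this application requires.
If only inputs that are continuous across $\omega$ are admitted, then the theorem is false; see Section~\ref{sec:example}.
Part (a) is independent of this choice, since it shows that an escape of $\xi$ is the only possible obstruction to the funnel objective.
\end{rem}

\begin{rem}[Uniqueness]
Solutions are described as unique in \cite{LBTS}, but continuity of the coupling functions does not ensure this.
For two scalar agents with $F_i=0$, $\psi_{12}\equiv1$, and $\mu_{12}(r)=-r^{1/3}$ near $r=0$, we get $\dot\nu_{12}=2\nu_{12}^{1/3}$, which has several solutions starting at zero.
For this reason Theorem~\ref{thm:main} is stated for every maximal solution.
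\end{rem}

\section{Blended dynamics as emergent behavior}\label{sec:emergent}

For completeness we recover the description of the emergent behavior in \cite[Thm.~3]{LBTS}, which is not affected by Remark~\ref{rem:inputs}.
Write $e:=\col(e_1,\dots,e_N)$, and let $\|\cdot\|_A$ be the distance, in the maximum norm, from a closed set $A$.
The system \eqref{eq:blend} is \emph{input-to-state stable (ISS) with $(\beta,\hat\gamma)$ for $A$}, where $\beta\in\KL$ and $\hat\gamma\in\Kinf$, if for all locally essentially bounded measurable inputs its solutions are global and satisfy
\begin{equation}\label{eq:iss}
\|\xi(t)\|_A\le\beta\big(\|\xi(t_1)\|_A,t-t_1\big)+\hat\gamma\Big(\sup_{\tau\in[t_1,t)}\|e(\tau)\|_\infty\Big),\qquad t\ge t_1\ge t_0 .
\end{equation}

\begin{thm}[Emergent behavior]\label{thm:emergent}
Let Assumptions~\ref{as:open}--\ref{as:design} hold, and let \eqref{eq:blend} be ISS with $(\beta,\hat\gamma)$ for $A$.
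For each $M_0>0$ and each decreasing $w:[0,\infty)\to(0,1]$, there is $\gamma\in\Kinf$ such that every maximal solution of \eqref{eq:agents}, \eqref{eq:law} with $\|\xi(t_0)\|_A\le M_0$ is global and satisfies
\[
\|\col(y_i(t),z_1(t),\dots,z_N(t))\|_A\le\beta\big(\|\xi(t_0)\|_A,t-t_0\big)+\gamma(\delta_t)+d_\cG\Psi(t)
\]
for all $i\in\cN$ and $t\ge t_0$, where $\delta_t:=\sup_{\tau\in[t_0,t)}d_\cG\Psi(\tau)\,w(t-\tau)$.
\end{thm}

\begin{proof}
ISS implies Assumption~\ref{as:escape}, so the solution is global and \eqref{eq:error} holds for all $t\ge t_0$.
Hence $\|\xi\|_A\le M:=\beta(M_0,0)+\hat\gamma(d_\cG\sup\Psi)$.
As in \cite[App.~C]{LBTS}, apply \eqref{eq:iss} with $t_1=\max\{t_0,t-T\}$ for $T\ge0$.
Since $\|e\|_\infty\le\delta_t/w(T)$ on $[t_1,t)$, this gives
\[
\|\xi(t)\|_A\le\beta\big(\|\xi(t_0)\|_A,t-t_0\big)+g(\delta_t),\qquad
g(\delta):=\inf_{T\ge0}\big[\beta(M,T)+\hat\gamma(\delta/w(T))\big].
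\]
The function $g$ is nondecreasing and tends to $g(0)=0$ as $\delta\to0$.
Thus $\gamma(\delta):=\delta+\int_1^2g(r\delta)\,dr$ is of class $\Kinf$ and dominates $g$.
The claim now follows from $y_i=s+e_i$ and \eqref{eq:error}.
\end{proof}

\section{An example}\label{sec:example}

In this section we justify Remark~\ref{rem:inputs}; the example is not needed for the proof of Theorem~\ref{thm:main}.
It is known that a system can have global solutions for all continuous inputs but not for all bounded measurable ones \cite[Prop.~5]{MH}.
We show that a funnel-coupled network can itself generate an input that causes an escape.

Take two connected agents with scalar $y_i$ and $z_i$, and let $t_0=0$, $\Gamma_i=1$, $W_i=0$,
\[
\psi_{12}=\psi_{21}\equiv2,\qquad
\mu_{12}(r)=\mu_{21}(r)=\frac{r\max\{2|r|-1,0\}}{1-|r|}.
\]
With $\phi(r):=\max\{1-4|r|,0\}$, let
\[
Z_1=(1+z_1^2)\,\phi(y_1-\sin z_1),\qquad F_1=Z_1\cos z_1,\qquad F_2=Z_2=0 .
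\]
Assumptions~\ref{as:open}--\ref{as:design} hold, and all data are locally Lipschitz.
The coupling vanishes while $|y_2-y_1|\le1$, so the unique solution with zero initial state is
\[
z_1(t)=\tan t,\qquad y_1(t)=\sin(\tan t),\qquad y_2=z_2=0 .
\]
It escapes at $t=\pi/2$.

On the other hand, \eqref{eq:blend} has a global solution for every initial time, every initial state, and every continuous input on the half-line.
Indeed, $z_2$ is constant and $\dot s=\frac12\dot z_1\cos z_1$.
Hence $s=c+\frac12\sin z_1$ for a constant $c$, and
\begin{equation}\label{eq:example}
\dot z_1=(1+z_1^2)\,\phi\big(c+e_1(t)-\tfrac12\sin z_1\big)\ge0 .
\end{equation}
An escape at a finite time $\omega$ would therefore require $z_1\to+\infty$.
Choose $\theta\in\{\pm\pi/2\}$ with $|c+e_1(\omega)-\frac12\sin\theta|\ge\frac12$.
By continuity of $e_1$ at $\omega$, all the constants $\theta+2\pi l$, $l\in\mathbb Z$, solve \eqref{eq:example} on a common neighborhood of $\omega$.
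By uniqueness $z_1$ cannot cross them there, so it stays bounded.

\section{Conclusion}\label{sec:con}

For symmetric edge-wise funnel coupling of agents with relative degree one, a solution that starts inside the funnels can end in finite time only through an escape of the perturbed blended dynamics.
We have proved this by following the distance from one exterior point.
The argument works on finite time intervals, and we have not revisited the separate result \cite[Thm.~2]{LBTS} on boundedness of the inputs over $[t_0,\infty)$.
Since Lemma~\ref{lem:exterior} allows arbitrary constraint directions, it may also be useful for couplings that do not come from a graph.

\appendix

\section{A geometric lemma}\label{app:lemma}

Below, $\|\cdot\|$ is the Euclidean norm.
The vectors $b_k$ may be linearly dependent.

\begin{lem}[No boundary contact]\label{lem:exterior}
Let $t_0<\omega<\infty$.
For each $k$ in a finite index set, let $b_k\in\R^n$, let $\psi_k:[t_0,\omega]\to\R_{>0}$ be Lipschitz, and let $\mu_k:(-1,1)\to\R$ be continuous with $\mu_k(r)\to\pm\infty$ as $r\to\pm1$.
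Let $y:[t_0,\omega)\to\R^n$ be locally absolutely continuous, with $|b_k^\top y(t)|<\psi_k(t)$ for all $k$ and $t$, and suppose that
\begin{equation}\label{eq:abstract}
\dot y(t)=f(t)-\sum_k v_k(t)\,b_k,\qquad v_k(t):=\mu_k\Big(\frac{b_k^\top y(t)}{\psi_k(t)}\Big),
\end{equation}
almost everywhere, where $f$ is bounded.
Then every accumulation point $a$ of $y(t)$ as $t\to\omega$ satisfies $|b_k^\top a|<\psi_k(\omega)$ for all $k$.
\end{lem}

\begin{proof}
Clearly $|b_k^\top a|\le\psi_k(\omega)$.
Call $k$ \emph{active} if equality holds, and suppose that some index is active.
Then $R:=3\|a\|>0$.
Replacing $b_k$ by $-b_k$ and $\mu_k(r)$ by $-\mu_k(-r)$ preserves the hypotheses, so we may assume that $b_k^\top a=\psi_k(\omega)$ for every active $k$.
As the $\psi_k$ are Lipschitz and positive, there is $c>0$ such that, for all $k$ and all small $\eps>0$,
\[
\psi_k(t)\le(1+\eps)\psi_k(\omega)\qquad\text{for } t\in[\omega-2c\eps,\omega).
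\]
For such $\eps$, put
\[
x(t):=\frac{y(t)-(1+2\eps)a}{\eps},\qquad
J_\eps:=\big\{t\in[\omega-2c\eps,\omega)\ \big|\ \|x(t)\|\le R\big\}.
\]
By \eqref{eq:abstract}, almost everywhere,
\begin{equation}\label{eq:derivative}
\frac\eps2\,\frac{d}{dt}\|x\|^2=x^\top f+\sum_k v_k\cdot(-b_k^\top x).
\end{equation}
On $J_\eps$ we have $\|y(t)-a\|=\eps\|x(t)+2a\|\le2R\eps$, so $b_k^\top y(t)/\psi_k(t)\to b_k^\top a/\psi_k(\omega)$ uniformly on $J_\eps$ as $\eps\to0$.
Hence $x^\top f$ and the inactive terms in \eqref{eq:derivative} are bounded on $J_\eps$, independently of small $\eps$.
For active $k$, we have $v_k\to+\infty$ uniformly on $J_\eps$, and
\[
-b_k^\top x(t)>\frac{(1+2\eps)\psi_k(\omega)-\psi_k(t)}{\eps}\ge\psi_k(\omega)>0 .
\]
So the right-hand side of \eqref{eq:derivative} tends to $+\infty$ uniformly on $J_\eps$, and we can fix $\eps$ such that
\begin{equation}\label{eq:growth}
\frac{d}{dt}\|x\|^2\ge\frac{R^2}{c\eps}\qquad\text{almost everywhere on }J_\eps .
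\end{equation}

Since $x(t)$ accumulates at $-2a$ as $t\to\omega$, there is $\tau\in(\omega-c\eps,\omega)$ with $\|x(\tau)\|<R$.
Then $\|x\|<R$ on all of $[\tau-c\eps,\tau]$.
Otherwise, by \eqref{eq:growth}, $\|x\|$ would increase from the last time in this interval at which it equals $R$ up to the time $\tau$, which is impossible.
Thus $[\tau-c\eps,\tau]\subseteq J_\eps$, and integrating \eqref{eq:growth} over this interval gives $\|x(\tau)\|^2\ge R^2$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The closed-loop system is
\begin{equation}\label{eq:closed}
\dot y_i=F_i(t,y_i,z_i)+\sum_{j\in\cN_i}u_{ij},\qquad \dot z_i=Z_i(t,z_i,y_i),\qquad i\in\cN .
\end{equation}
It is defined on the relatively open set $\Omega$ of all $(t,y_1,z_1,\dots,y_N,z_N)$ with $t\ge t_0$ that satisfy \eqref{eq:funnel}.
Its right-hand side is measurable in $t$, continuous in the state, and bounded on compact subsets of $\Omega$.
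Under these conditions, Carath\'eodory's theory \cite[Sec.~I.5]{Hale} states that a maximal solution starts from each point of $\Omega$, and that the graph of a maximal solution lies in no compact subset of $\Omega$.
It also gives uniqueness if the right-hand side is locally Lipschitz in the state, as is the case when the $\mu_{ij}^p$ are locally Lipschitz.

(a) Suppose that $\omega<\infty$ and that $\xi$ is bounded.
By \eqref{eq:error}, $y:=\col(y_1,\dots,y_N)$ is bounded as well.
By Assumption~\ref{as:open}, so is $f:=\col(F_1,\dots,F_N)$, evaluated along the solution.
For each $k=(i,j,p)$ with $(j,i)\in\cE$, $i<j$, and $p\in\cM$, define $b_k\in\R^{Nm}$, $\psi_k$, and $\mu_k$ by
\[
b_k^\top y=y_j^p-y_i^p,\qquad \psi_k:=\psi_{ij}^p,\qquad \mu_k:=\mu_{ij}^p .
\]
The term $-v_kb_k$ contributes $u_{ij}^p$ to $\dot y_i^p$ and $-u_{ij}^p=u_{ji}^p$ to $\dot y_j^p$.
Hence the output equations in \eqref{eq:closed} are exactly \eqref{eq:abstract}.
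By Lemma~\ref{lem:exterior}, every accumulation point of the graph of the solution at $t=\omega$ belongs to $\Omega$.
The closure of this bounded graph is therefore a compact subset of $\Omega$, which contradicts maximality.

(b) The function $\xi$ solves \eqref{eq:blend} on $[t_0,\omega)$ with the locally absolutely continuous inputs $e_i=y_i-s$, which satisfy \eqref{eq:error}.
If $\omega$ were finite, then $\xi$ would be bounded by Assumption~\ref{as:escape}, contrary to (a).
Hence $\omega=\infty$, and \eqref{eq:funnel} holds for all $t\ge t_0$. \qed

\end{document}
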